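\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\IC}{{\rm IC}}
\newcommand{\HQ}{{\rm HQ}}
\newcommand{\pen}{{\rm pen}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Exact Boundary of Strong Consistency of Information Criteria for Possibly High-Dimensional Normal Multivariate Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the penalty of an information criterion must be to exclude redundant variables eventually with probability one, when the number $p$ of responses is an arbitrary nondecreasing function of the sample size $n$.
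The model is the normal multivariate linear regression with unknown covariance matrix, a well-conditioned design with a fixed number $k$ of variables, and $p\le n-k$.
We prove that Wilks's test of a redundant variable at nonincreasing levels $\alpha_n$ rejects finitely or infinitely often according as
$\sum_n\alpha_n\min\{1,\log(1/\alpha_n)/(n-k-p+1)\}$ converges or diverges.
For $\limsup p/n<1$, this yields an explicit extension of the Hannan--Quinn criterion, whose detection threshold is optimal, including the constant, among all strongly consistent selection rules.
Under a standard signal condition, we also show that the AIC becomes strongly consistent at $p\approx6.52\log\log n$, and we find the critical weight for the approximate mixture prior criterion of Kono and Kubokawa.
\end{abstract}

\section{Introduction}

An information criterion weighs goodness of fit against a penalty, and the basic question about it is how heavy the penalty has to be.
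In multivariate linear regression, the answer depends on the number $p$ of responses.
In the large-sample (LS) framework, where $p$ is fixed, the BIC finds the true model with probability tending to one and the AIC does not \citep{nishii84}.
In the high-dimensional (HD) framework, where $p$ is comparable to the sample size $n$, the roles can be reversed \citep{ywf15}.
\citet{yanagihara19} and \citet{kk22} constructed criteria that work in both frameworks.
The latter authors join the AIC to the BIC through a mixture prior, and they leave open how the mixture weight should be chosen.
Convergence of the selection probability cannot decide this, since for fixed $p$ the penalty may diverge arbitrarily slowly.
Almost sure convergence, by contrast, singles out a smallest penalty, as \citet{hq79} discovered for autoregressions.
Our purpose is to locate this boundary for every growth rate of $p$.

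We now describe the model.
Let $y_1,y_2,\ldots$ be independent Gaussian sequences, where $y_i$ has mean $\Theta^\top x_i$ for a nonrandom $x_i\in\R^k$ and covariance array $\Sigma$.
The parameter $(\Theta,\Sigma)$ is unknown, and every leading block of $\Sigma$ is positive definite.
At stage $n\ge n_0$ we observe the first $p=p(n)$ coordinates of $y_1,\ldots,y_n$.
Thus the data matrix grows by acquiring both observations and responses.
Using $\Theta$ and $\Sigma$ also for their leading blocks, we can write the data at stage $n$ as
\begin{align*}
Y\sim N_{n\times p}(X\Theta,\Sigma\otimes I_n).
\end{align*}
Throughout the paper $k$ is fixed, and our asymptotic framework is
\begin{align}\label{eq:frame}
p(n)\text{ is nondecreasing},\qquad \nu_n=n-k-p(n)+1\ge1.
\end{align}
The second condition says only that the residual covariance matrices are nonsingular.
The ratio $c_n=p/n$ need not converge, and it may tend to one.

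For $j\subset\omega=\{1,\ldots,k\}$, let $k_j$ be the size of $j$, let $P_j$ be the projection onto the corresponding columns of $X$, and put $\hat\Sigma_j=Y^\top(I_n-P_j)Y/n$.
The true model $j_*$ consists of the variables that have a nonzero coefficient for some response that is eventually observed.
All subsets of $\omega$ are candidates, and a criterion selects the minimizer of
\begin{align}\label{eq:ic}
\IC(j)=n\log|\hat\Sigma_j|+\pen_n(j),
\end{align}
where $\pen_n$ is nonrandom.
Up to terms free of $j$, the AIC has $\pen_n(j)=2pk_j$ and the BIC has $\pen_n(j)=pk_j\log n$.

\begin{definition}
A selection rule $\hat j_n=\hat j_n(Y)$ is strongly consistent at $(\Theta,\Sigma)$ if, with probability one, $\hat j_n=j_*$ for all large $n$.
\end{definition}

For fixed $p$, strong consistency is governed by the law of the iterated logarithm, and the critical order of the penalty is $\log\log n$; see \citet{hq79}, \citet{nbk88}, \citet{raowu89}, and \citet{suzuki10}.
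In the HD framework, the closest results are those of \citet{bfh18} and \citet{bcfh23} on the AIC, the BIC, $C_p$, and knock-one-out rules.
They assume that $c_n$ has a limit in $(0,1)$ and, unlike us, allow nonnormal errors and growing $k$.
Their almost sure statements rest on first-order limits, which locate the critical penalty up to an error $o(n)$.
Finer almost sure laws for nested random matrices are known for extreme eigenvalues \citep{pz17,yang26}.
We are not aware of such a law for the statistics that drive (\ref{eq:ic}).

Our main result is a necessary and sufficient series test that is valid in the whole of (\ref{eq:frame}), under mild conditions on the design and a monotonicity condition on the boundary.
It extends the classical test of Kolmogorov, \citet{erdos42}, and \citet{feller43} from a random walk to Wilks's statistic of arbitrarily growing dimension.
When expressed through significance levels, the test does not depend on the dimension as long as $\limsup c_n<1$.
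In general, $\log\log n$ has to be replaced by $\log\sum_{i\le n}\nu_i^{-1}$.
For $\limsup c_n<1$, we derive from the test a criterion of Hannan--Quinn type, and we prove that no strongly consistent rule, of the form (\ref{eq:ic}) or not, improves its detection threshold by a constant factor.

The rest of the paper proceeds as follows.
Section \ref{sec:test} presents the series test with examples.
Section \ref{sec:cons} characterizes strong consistency and introduces the new criterion.
Section \ref{sec:disc} treats the AIC and the mixture weight, and Section \ref{sec:conc} concludes.
The proofs are collected in the appendix.

\section{Series Test}\label{sec:test}
\subsection{Formulation}

We impose the following conditions on the design.

\begin{assumption}\label{ass:x}
(1) The eigenvalues of $X^\top X/n$, $n\ge n_0$, are bounded away from zero and infinity.
(2) $\|x_n\|^2=O(n/\log\log n)$.
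\end{assumption}

\noindent
The first condition holds for a suitable $n_0$ if $X^\top X/n$ has a positive definite limit.
The second prevents a few observations from carrying most of the information.
Both hold almost surely for independent and identically distributed regressors with a nonsingular second moment matrix and a finite moment of order greater than two.

For $a\notin j$, write $j+a=j\cup\{a\}$.
A criterion compares these two models through Wilks's statistic
\begin{align*}
\Lambda_n(j,a)=|\hat\Sigma_{j+a}|/|\hat\Sigma_j|.
\end{align*}
If $j\supset j_*$, its distribution is ${\rm Beta}((n-k_j-p)/2,p/2)$.
Let $F_{n,j}$ be this distribution function, and let $U_n=F_{n,j}(\Lambda_n(j,a))$ be the observed significance level.
Each $U_n$ is uniform, and the problem lies in their dependence.

\begin{theorem}\label{thm:test}
Assume (\ref{eq:frame}) and Assumption \ref{ass:x}.
Let $j\supset j_*$ and $a\notin j$, and let $\{\alpha_n\}$ be a nonincreasing sequence in $(0,1)$.
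Then $\pr(U_n\le\alpha_n\text{ infinitely often})$ equals zero or one according as
\begin{align}\label{eq:series}
\sum_n\alpha_n\min\left\{1,\frac{\log(1/\alpha_n)}{\nu_n}\right\}
\end{align}
converges or diverges.
\end{theorem}

The proof is in Appendix \ref{app:test}.
Informally, Wilks's statistic has a memory of about $\nu_n$ stages, and an excursion below the level $\alpha_n$ lasts about $\max\{1,\nu_n/\log(1/\alpha_n)\}$ stages.
The series is then the expected number of excursions.
The difficulty is that the statistic is not a function of a random walk of fixed dimension.
Adding observations and adding responses each produce a martingale, but in different filtrations.
We combine the two into a maximal inequality on rectangles for the convergence part.
For the divergence part, we obtain the exact joint law at two stages and show that it contracts the deviance of the beta distribution.

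Monotonicity can be relaxed a little.
We call $\{\alpha_n\}$ \emph{regular} if $\alpha_n+n^{-2}\asymp\bar\alpha_n+n^{-2}$ for a nonincreasing sequence $\{\bar\alpha_n\}$ in $(0,1)$, where $\asymp$ means equality up to bounded factors.
Constant factors do not affect the convergence of (\ref{eq:series}), and $U_n\le n^{-2}$ occurs only finitely often.
Hence the theorem holds for regular sequences, with the series computed from $\bar\alpha_n$.

\subsection{Examples}

First, suppose that $\limsup c_n<1$.
Then (\ref{eq:series}) converges if and only if
\begin{align}\label{eq:series0}
\sum_n n^{-1}\alpha_n\log(1/\alpha_n)<\infty.
\end{align}
The LS framework, the HD framework with $\limsup c_n<1$, and all intermediate cases therefore obey the same test.
For $p=1$ it takes the classical form.

Second, suppose that $\nu_n$ is bounded.
Then the test becomes $\sum_n\alpha_n<\infty$.
This is the condition one would obtain if all the data were drawn afresh at each stage, although only a bounded number of rows and columns are added.

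In general, put $\tau_n=\sum_{i=n_0}^n\nu_i^{-1}$.
For $\alpha_n=\tau_n^{-\gamma}$, the series converges exactly when $\gamma>1$.
Consequently,
\begin{align}\label{eq:lil}
\limsup_{n\to\infty}\frac{\log(1/U_n)}{\log\tau_n}=1\quad\text{almost surely}.
\end{align}
Here $\log\tau_n\sim\log\log n$ if $\limsup c_n<1$, whereas $\log\tau_n\sim(1-\beta)\log n$ if $\nu_n\asymp n^\beta$ with $0\le\beta<1$.
In the latter case the iterated logarithm gives way to a single logarithm.

\section{Strong Consistency}\label{sec:cons}

For a criterion (\ref{eq:ic}) and $a\notin j$, let $\pi_n(j,a)=\pen_n(j+a)-\pen_n(j)$, and define its \emph{levels} by
\begin{align*}
\alpha_n(j,a)=F_{n,j}\left(e^{-\pi_n(j,a)/n}\right).
\end{align*}
They do not depend on the parameter.
When $j\supset j_*$, the event $\IC(j+a)\le\IC(j)$ is $\{U_n\le\alpha_n(j,a)\}$.
Underspecified models are governed by the noncentrality matrix
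\begin{align*}
\Omega_j=\Sigma^{-1/2}\Theta^\top X^\top(I_n-P_j)X\Theta\Sigma^{-1/2}.
\end{align*}
For every $a\notin j$ and $l\le p$, we have $\tr\Omega_j\ge\lambda_{\min}(X^\top X)\Theta_{al}^2/\Sigma_{ll}$.
Hence Assumption \ref{ass:x} gives
\begin{align}\label{eq:auto}
\liminf n^{-1}\tr\Omega_j>0\quad\text{for all }j\not\supset j_*.
\end{align}
For these models a first-order expansion suffices.
Expansions of this kind appear in \citet{ywf15} and \citet{bfh18}.

\begin{lemma}\label{lem:under}
Suppose that $\nu_n/\log n\to\infty$ and that $X$ has full rank for $n\ge n_0$.
For $j\not\supset j_*$, let $j_+=j\cup j_*$ and $d=|j_*\setminus j|$.
Then, almost surely,
\begin{align*}
\log\frac{|\hat\Sigma_j|}{|\hat\Sigma_{j_+}|}=\log|I_p+\Omega_j/n|-d\log(1-c_n)+o(1).
\end{align*}
\end{lemma}

Together with Theorem \ref{thm:test}, this gives the following characterization.

\begin{theorem}\label{thm:ic}
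Assume (\ref{eq:frame}) and Assumption \ref{ass:x}, and let all the level sequences of $\IC$ be regular.
\begin{enumerate}
\item[(1)] The series (\ref{eq:series}) converges for every pair $(j,a)$ if and only if, at every parameter, almost surely $\IC(j)>\IC(j_*)$ for all $j\supsetneq j_*$ and all large $n$.
\item[(2)] Suppose also that $\nu_n/\log n\to\infty$.
Then $\IC$ is strongly consistent at every parameter if and only if, for every pair $(j,a)$, the series (\ref{eq:series}) converges and
\begin{align}\label{eq:excess}
\limsup\{n^{-1}\pi_n(j,a)+\log(1-c_n)\}\le0.
\end{align}
\end{enumerate}
\end{theorem}

We next make the critical penalty explicit when $\limsup c_n<1$.
Let $\lambda_n$ be the positive solution of
\begin{align}\label{eq:lambda}
(1-c_n)\left\{\lambda_n-p\log\left(1+\frac{\lambda_n}{p}\right)\right\}=2\log\log n,
\end{align}
and for $\gamma>0$ define
\begin{align*}
\HQ_\gamma(j)=n\log|\hat\Sigma_j|+k_j\{-n\log(1-c_n)+\gamma\lambda_n\}.
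\end{align*}
The centering term $-n\log(1-c_n)$ is that of \citet{yanagihara19}.
The second term satisfies
\begin{align*}
\lambda_n\sim
\begin{cases}
2\log\log n&\text{if }p/\log\log n\to0,\\
2\{p\log\log n/(1-c_n)\}^{1/2}&\text{if }p/\log\log n\to\infty.
\end{cases}
\end{align*}
To measure sensitivity, let $\mathcal P_n(s)$ be the set of parameters for which, at stage $n$,
$\tr\Omega_j\ge s\lambda_n|j_*\setminus j|$ for all $j\subset\omega$.

\begin{theorem}\label{thm:hq}
Assume (\ref{eq:frame}), Assumption \ref{ass:x}, and $\limsup c_n<1$.
\begin{enumerate}
\item[(1)] If $\gamma>1$, then $\HQ_\gamma$ is strongly consistent at every parameter.
If $\gamma<1$ and $j_*\ne\omega$, then almost surely it selects a wrong model infinitely often.
\item[(2)] If $1<\gamma<s$, the rule $\hat j_n$ given by $\HQ_\gamma$ satisfies $\inf_{\mathcal P_n(s)}\pr(\hat j_n=j_*)\to1$.
\end{enumerate}
\end{theorem}

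One may ask whether the threshold $\lambda_n$ is an artifact of the form (\ref{eq:ic}).
The next theorem shows that it is not.
It covers all rules, including those that regularize the covariance matrix or discard responses.

\begin{theorem}\label{thm:opt}
Under the assumptions of Theorem \ref{thm:hq}, let $\hat j_n$ be any selection rule that is strongly consistent at every parameter.
Then, for every $s\in(0,1)$,
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\mathcal P_n(s)}\pr(\hat j_n=j_*)=0.
\end{align*}
\end{theorem}

\section{Discussion}\label{sec:disc}

We return to the fusion of the AIC and the BIC.
Two questions arise: from which dimension on does the AIC need no help, and how much help does it need below that dimension?
The approximate mixture prior criterion of \citet{kk22}, denoted by ${\rm MPIC}_{\rm Approx}$, is (\ref{eq:ic}) with
\begin{align*}
\pen_n(j)=\frac{np(2k_j+p+1)}{n-p-k_j-1}-2\log w_j,
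\end{align*}
where $w_j$ is the mixture weight.
Both this criterion and the AIC can violate (\ref{eq:excess}) in the HD framework, so a signal condition is needed.
We use
\begin{align}\label{eq:signal}
\liminf(np)^{-1}\tr\Omega_j>0\quad\text{for all }j\not\supset j_*,
\end{align}
which is implied by the condition imposed by \citet{kk22}.
Let $c_*=0.7968\ldots$ be the positive root of $2c+\log(1-c)=0$.
This is the known upper limit on $p/n$ for consistency of the AIC \citep{ywf15}.

\begin{theorem}\label{thm:aic}
Assume (\ref{eq:frame}), Assumption \ref{ass:x}, (\ref{eq:signal}), and $j_*\ne\omega$.
\begin{enumerate}
\item[(1)] If $\limsup c_n<c_*$, the AIC is strongly consistent if and only if
\begin{align*}
\sum_n\frac{\sqrt{p(n)}}{n}\left(\frac2e\right)^{p(n)/2}<\infty.
\end{align*}
\item[(2)] Let $w_j=(\log n)^{-\varepsilon k_j}$.
If $\varepsilon>1/c_*$, then ${\rm MPIC}_{\rm Approx}$ is strongly consistent for every $p(n)$ with $\limsup c_n<1$.
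If $0<\varepsilon\le1/c_*$, it is not strongly consistent for
\begin{align}\label{eq:worst}
p(n)=\left\lceil\frac{2(1-c_*)}{2c_*-1}\,\varepsilon\log\log n\right\rceil.
\end{align}
\end{enumerate}
\end{theorem}

For example, if
\begin{align*}
p(n)=\left\lceil\frac{2}{1-\log2}(\log\log n+\beta\log\log\log n)\right\rceil,
\end{align*}
the series in (1) converges exactly when $\beta>3/2$.
The AIC thus takes over at $p\approx6.52\log\log n$, long before $p$ is comparable to $n$.
A direct use of the Borel--Cantelli lemma would require $p$ of order $\log n$.

Part (2) identifies the critical exponent $1/c_*\approx1.255$ of the weight.
Weights that decay like a power of $n$, as those proposed by \citet{kk22} do in the LS framework, are therefore much smaller than strong consistency requires.
The least favorable dimension (\ref{eq:worst}) is neither fixed nor proportional to $n$, so it cannot be seen by studying these two cases alone.

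\section{Concluding Remarks}\label{sec:conc}

We have obtained one series that decides the almost sure behavior of Wilks's test of a redundant variable along every nondecreasing sequence of dimensions.
It characterizes the strongly consistent criteria with regular levels when $\nu_n/\log n\to\infty$, and it leads to a criterion with the optimal detection threshold when $\limsup c_n<1$.

Several restrictions remain.
The proofs use normality through exact beta distributions, and $k$ is fixed.
Theorem \ref{thm:opt} does not cover $c_n\to1$.
Finally, the results are asymptotic, and since $\log\log n$ grows very slowly, they do not by themselves prescribe $\gamma$ or $\varepsilon$ at a given sample size.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that do not depend on the stage and may change from line to line.
We write $\phi(x)=x-\log(1+x)$, and ${\rm Be}(p,\nu)$ stands for ${\rm Beta}(p/2,\nu/2)$.
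We use the following standard fact \citep[Theorem 3.2.11]{muirhead82}: if $S\sim W_p(N,I_p)$, $N\ge p$, and $H$ is $d\times p$ of rank $d$, then
\begin{align}\label{eq:wishart}
(HS^{-1}H^\top)^{-1}\sim W_d(N-p+d,(HH^\top)^{-1}).
\end{align}

\subsection{Proof of Theorem \ref{thm:test}}\label{app:test}

\subsubsection*{Tails of the beta distribution}

For integers $p,\nu\ge1$ and $B\in(0,1)$, put $m=p+\nu$, $y=mB-p$, and $\sigma=(p\nu/m)^{1/2}$.
Define the one-sided deviance by
\begin{align*}
J=J_{p,\nu}(B)=p\phi(y/p)+\nu\phi(-y/\nu)=p\log\frac{p}{mB}+\nu\log\frac{\nu}{m(1-B)}\qquad(y>0),
\end{align*}
and $J=0$ for $y\le0$.
It is convex and nondecreasing in $B$.
For $y>0$,
\begin{align}\label{eq:J}
J_y=\frac{y}{p+y}+\frac{y}{\nu-y}=\frac{ym}{(p+y)(\nu-y)},\qquad
J\ge\frac{y^2}{2(p+y)}+\frac{y^2}{2\nu}\ge\frac{y^2}{2\nu B},
\end{align}
where $J_y=\partial J/\partial y$.

\begin{lemma}\label{lem:beta}
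Let $B\sim{\rm Be}(p,\nu)$ and $v\ge1$, and put $u=\min(v,\nu)$ and $\psi=\sqrt u+u/\sqrt p$.
Uniformly in $(p,\nu,v)$, both $\pr(J\ge v)$ and the density of $J$ at $v$ are $\asymp e^{-v/2}/\psi$.
Moreover, $\pr\{|y|\ge(2v+1)\sigma\}\le Ce^{-v/2}$.
\end{lemma}

\begin{proof}
By Stirling's formula, the density of $y$ on $(0,\nu)$ is $\asymp(\sigma/y)J_ye^{-J/2}$.
The density of $J$ is therefore $\asymp e^{-v/2}/z(v)$, where $z(v)$ is the value of $z=y/\sigma$ at which $J=v$.
The function $z(v)$ is increasing, and $z(v+2)\le3z(v)$ by the convexity of $J$.
Hence the tail has the same order as the density.

We show that $z(v)\asymp\psi$.
If $y\le\nu/2$, then $v\le\nu$, and (\ref{eq:J}) with $J\le yJ_y$ gives $v\asymp z^2/(1+z\sigma/p)$.
Thus $z\asymp\sqrt v+v\sigma/p$.
This is $\asymp\psi$, because $\sigma\asymp\sqrt p$ if $\nu\ge p$, while $v\sigma/p\le v/\sqrt p\le\sqrt v$ if $\nu<p$.
If $y>\nu/2$, then $v\ge\nu/8$ and $z\asymp\nu/\sigma=(\nu+\nu^2/p)^{1/2}\asymp\psi$.

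Finally, (\ref{eq:J}) gives $2J\ge z^2/(1+z)\ge z-1$ for $y>0$, which bounds the upper tail of $y$.
For the lower tail, exchange $p$ and $\nu$.
\end{proof}

In particular, if $L=\log(1/\alpha)$ is large, the solution $v$ of $\pr(J\ge v)=\alpha$ satisfies
\begin{align}\label{eq:quant}
v=2L-2\log\psi+O(1),\qquad L\le v\le3L,\qquad\pr(J\ge v+w)\le C\alpha e^{-w/2}\quad(w\ge0).
\end{align}

\subsubsection*{Adding rows and columns}

The ranges of $I_n-P_j$, $n\ge n_0$, are nested when $\R^n$ is embedded in $\R^{n+1}$ by appending a zero.
Choose an orthonormal sequence whose first $n-k_j$ elements span the $n$th range, for each $n\ge n_0$.
Express the responses in this basis, and standardize them by the Cholesky factor of $\Sigma$, which is compatible with taking leading blocks.
Since $j\supset j_*$, the result is an array $Z$ of independent $N(0,1)$ variables.
Let $b_1,b_2,\ldots$ be the coordinates of the $a$th column of $X$ in the same basis.
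Let $V(m,p)\subset\R^m$ be the column space of the $m\times p$ corner of $Z$, and put
\begin{align*}
b=(b_1,\ldots,b_m)^\top,\qquad A_m=\|b\|^2,\qquad B(m,p)=\|P_{V(m,p)}b\|^2/A_m,\qquad y(m,p)=mB(m,p)-p.
\end{align*}
The determinant formula for a rank-one update gives $\Lambda_n(j,a)=1-B(n-k_j,p(n))$.

For $m=n-k_j$, $A_m$ is the residual sum of squares in the regression of the $a$th column of $X$ on the columns in $j$.
By Assumption \ref{ass:x}(1), $A_m\asymp m$ and the coefficients of this regression are bounded.
Using the coefficients of stage $n-1$ at stage $n$ shows that $A_m-A_{m-1}\le C\|x_n\|^2$.
Hence
\begin{align}\label{eq:A}
A_m\asymp m,\qquad\log(A_m/A_{m-1})=O(1/\log\log m).
\end{align}

\begin{lemma}\label{lem:steps}
Let $\nu=m-p\ge1$ and $B=B(m,p)$.
\begin{enumerate}
\item[(1)] For $p<p'<m$, we have $1-B(m,p')=(1-B)\eta$, where $\eta\sim{\rm Be}(m-p',p'-p)$ is independent of the $\sigma$-field $\mathcal C_p$ generated by the first $p$ columns of $Z$.
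In particular, $y(m,p)/(m-p)$ is a $\mathcal C_p$-martingale in $p$.
\item[(2)] With $\rho=A_m/A_{m+1}$ and $h=1-\rho$,
\begin{align}\label{eq:row}
B(m+1,p)=\rho B+h-\left(\sqrt h\,u_0+\sqrt{\rho B}\,u_1\right)^2.
\end{align}
Here $(u_0,u_1)$ is independent of $V(m,p)$.
In distribution, $u_1$ is one coordinate of a uniform point on the unit sphere of $\R^{m+1}$, and $u_0$ is the norm of $\nu+1$ other coordinates.
In particular, $A_my(m,p)$ is a martingale in $m$ for the filtration generated by $V(m,p)$.
\item[(3)] For $w>0$, $\pr\{J_{p,\nu+1}(B(m+1,p))\ge J_{p,\nu}(B)+w\mid V(m,p)\}\le e^{-w/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given $\mathcal C_p$, the projections of the new columns onto $V(m,p)^\perp$ span a uniformly distributed subspace of dimension $p'-p$.
This gives the law of $\eta$.
The martingale property follows from $y/\nu=1-m(1-B)/\nu$.

(2) The space $V(m+1,p)$ determines $V=V(m,p)$ by deletion of the last coordinate, so these spaces generate a filtration.
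Choose, as a function of $V$, an orthonormal basis $O$ of $V$ whose first column is $P_Vb/\|P_Vb\|$.
By the polar decomposition, the $m\times p$ corner of $Z$ equals $O\Gamma S^{1/2}$, where $\Gamma$ is a Haar orthogonal matrix, $S\sim W_p(m,I_p)$, and $V,\Gamma,S$ are independent.
Let $z^\top$ be the new row and $g=\Gamma S^{-1/2}z$.
Then $g$ is spherical and independent of $V$, and $\|g\|^2\sim\chi^2_p/\chi^2_{\nu+1}$ by (\ref{eq:wishart}).
Now $V(m+1,p)=\{(Ov,g^\top v):v\in\R^p\}$ is the orthogonal complement of $(-Og,1)$ in $V\oplus\R$.
This proves (\ref{eq:row}) with $u_0=(1+\|g\|^2)^{-1/2}$ and $u_1=-g_1u_0$, which have the stated law.
The martingale property follows from $\ex u_0^2=(\nu+1)/(m+1)$, $\ex u_1^2=1/(m+1)$, and $\ex u_0u_1=0$.

(3) The span of $p$ independent $N_m(0,\Psi)$ vectors has density $|\Psi|^{-p/2}|O^\top\Psi^{-1}O|^{-m/2}$ with respect to the uniform law \citep{chikuse90}.
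For $\Psi=I_m+\theta bb^\top$ with $\theta\ge0$, this density is
\begin{align*}
f_{m,\theta}(B)=(1+\theta A_m)^{\nu/2}\{1+\theta A_m(1-B)\}^{-m/2}.
\end{align*}
These Gaussian laws are consistent in $m$, so $f_{m,\theta}(B(m,p))$ is a martingale.
The function $f_{m,\theta}$ is nondecreasing, and differentiation in $\theta$ gives $\max_{\theta\ge0}f_{m,\theta}(B)=\exp\{J_{p,\nu}(B)/2\}$.
Let $B^*$ solve $J_{p,\nu+1}(B^*)=J_{p,\nu}(B)+w$, and let $\theta$ maximize $f_{m+1,\theta}(B^*)$.
By Markov's inequality, the conditional probability is at most $f_{m,\theta}(B)/f_{m+1,\theta}(B^*)\le e^{-w/2}$.
\end{proof}

Until the end of this subsection, we index the stages by $m=n-k_j$ and write $p_m$, $\alpha_m$, $L_m=\log(1/\alpha_m)$, and $\nu_m=m-p_m$.
The last quantity is within a factor $k$ of the one in (\ref{eq:frame}), so the convergence of the series is unaffected.
Let $E_m$ be the event that the observed level is at most $\alpha_m$.
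Replacing $\alpha_m$ by $\max(\alpha_m,m^{-2})$ changes neither the convergence of the series nor the probability in question.
If $\alpha_m\not\to0$, the series diverges, and it suffices to treat the eventually smaller sequence $1/\log m$, whose series also diverges.
We may therefore assume that $L_m\uparrow\infty$ and $L_m\le2\log m$, and we consider only large $m$.
Then $\alpha_mL_m$ is nonincreasing.

\subsubsection*{The convergence part}

The next lemma applies Doob's inequality once in each direction, an idea due to \citet{cairoli70}.

\begin{lemma}\label{lem:rect}
Let $L=\log(1/\alpha)$ be large, and put $\nu=m_1-p_1\ge1$.
Suppose that
\begin{align*}
(m_2-m_1)+(p_2-p_1)\le\nu/L,\qquad\log\frac{A_{m_2}p_2}{A_{m_1}p_1}\le\frac1L.
\end{align*}
Then the probability that $B(m,p)$ reaches its upper $\alpha$-quantile for some $(m,p)\in[m_1,m_2]\times[p_1,p_2]$ is at most $C\alpha$.
\end{lemma}

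\begin{proof}
If the rectangle is a single point, there is nothing to prove.
Otherwise $\nu\ge L$.
Let $y_*$ be the upper $\alpha$-quantile of $y(m_1,p_1)$.
By (\ref{eq:quant}), $\nu\phi(-y_*/\nu)\le3L\le3\nu$, so $y_*\le(1-c)\nu$.

Regard $J$ as a function of $(p,\nu,y)$.
It is homogeneous of degree one and nonincreasing in $p$ and $\nu$.
Where $y/\nu$ is bounded away from one, (\ref{eq:J}) gives $J\le yJ_y\le CJ$, and Euler's identity gives $p|\partial_pJ|+\nu|\partial_\nu J|=yJ_y-J\le CJ$.
On the rectangle, $p$ and $m-p$ vary by factors $1+O(1/L)$, so the deviance at $y_*$ varies by $O(1)$.
By Lemma \ref{lem:beta}, for each fixed $K\ge0$ and all large $L$,
\begin{align}\label{eq:shift}
ce^{K/4}\alpha\le\pr\{y(m,p)\ge(1-K/L)y_*\}\le C_K\alpha
\end{align}
throughout the rectangle, with $c$ independent of $K$.
Fix $K$ with $ce^{K/4}>1$.
The event of the lemma then implies $y(m,p)\ge(1-K/L)y_*$ at some point.
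At that point, by Lemma \ref{lem:steps}(1),
\begin{align*}
\ex\left[\frac{A_m}{A_{m_2}}y(m,p_2)\,\Big|\,\mathcal C_p\right]=\frac{A_m}{A_{m_2}}\,\frac{m-p_2}{m-p}\,y(m,p)\ge(1-K'/L)y_*
\end{align*}
for a constant $K'$.
Put $s=\{1-(K'+1)/L\}y_*$ and $M=\max_m\{A_my(m,p_2)/A_{m_2}-s\}_+$.
We have shown that the event implies $\max_p\ex[M\mid\mathcal C_p]\ge y_*/L$.
By Doob's inequalities, first in $p$ and then in $m$, its probability is at most
\begin{align*}
(L/y_*)^2\,\ex M^2\le4(L/y_*)^2\,\ex\{y(m_2,p_2)-s\}_+^2.
\end{align*}
By convexity, $J(s+x)\ge J(s)+xJ(s)/s$ for $x\ge0$.
Hence Lemma \ref{lem:beta} and (\ref{eq:shift}) give $\pr\{y(m_2,p_2)\ge s+x\}\le C\alpha e^{-cxL/y_*}$.
The last expectation is thus at most $C\alpha(y_*/L)^2$.
\end{proof}

Suppose that the series converges, that is, $\sum_mg_m(\nu_m)<\infty$, where $g_m(v)=\alpha_m\min(1,L_m/v)$.
Put
\begin{align*}
d_m=\log\frac{A_{m+1}p_{m+1}}{A_mp_m}+\frac{1+p_{m+1}-p_m}{\nu_m}.
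\end{align*}
We claim that
\begin{align}\label{eq:dsum}
\sum_m\alpha_m\min(1,L_md_m)<\infty.
\end{align}
We have $\sum\alpha_mL_m/m<\infty$ and $\log(A_mp_m)\le C\log m$, so summation by parts takes care of the logarithmic term.
For the other term, view the passage from $\nu_m$ to $\nu_{m+1}$ as one unit step up followed by $p_{m+1}-p_m$ unit steps down.
Charge $g_m(v)$ for a step between $v$ and $v+1$ at time $m$.
Since $v\le\nu_m$ for all these steps, the contribution of the second term is at most the total charge.
The steps up cost $\sum g_m(\nu_m)$.
With finitely many exceptions, each step down can be matched injectively with the latest step up across the same edge.
That step costs at least as much, because $g_m(v)$ is nonincreasing in $m$.
This proves (\ref{eq:dsum}).

Now cut the stages into blocks $[m_i,m_{i+1})$, where $m_{i+1}$ is the first $m>m_i$ at which
\begin{align*}
\sum_{l=m_i}^{m-1}d_l>\frac1{2L_{m_i}}\quad\text{or}\quad L_m>L_{m_i}+1.
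\end{align*}
A block that ends for the first reason contributes at least $\alpha_{m_i}/(2e)$ to (\ref{eq:dsum}).
Along the other blocks, $\alpha_{m_i}$ decreases geometrically.
Hence $\sum_i\alpha_{m_i}<\infty$.
If $N$ rows and columns are added in total within the $i$th block, then $N/(\nu_{m_i}+N)\le1/(2L_{m_i})$, so that $N\le\nu_{m_i}/L_{m_i}$.
Lemma \ref{lem:rect} therefore bounds the probability of the union of the $E_m$ over this block by $C\alpha_{m_i}$.
The Borel--Cantelli lemma completes this part.

\subsubsection*{The divergence part}

For two stages $m<m'$, we drop the subscripts and mark the quantities at $m'$ with a prime.
Put $t=m'-m$, $\nu''=\nu+t$, and
\begin{align*}
D=\log\frac{A'}{A}+\log\frac{m\nu''}{\nu m'}+\log\frac{\nu''}{\nu'},\qquad W=\min(t,L,LD).
\end{align*}
The three terms of $D$ are nonnegative, since $m\nu''-\nu m'=tp$ and $\nu''-\nu'=p'-p$.
By (\ref{eq:A}),
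\begin{align}\label{eq:D}
e^{D}\asymp(\nu'')^2/(\nu\nu').
\end{align}

\begin{lemma}\label{lem:pair}
For all large $m$ and all $m'>m$, the following hold.
\begin{enumerate}
\item[(1)] $\pr(E\cap E')\le C\alpha\exp\{-c(L'-L)-cW\}$.
\item[(2)] If $D\ge8\log L'$, then $\pr(E\cap E')\le(1+C/L')\alpha\alpha'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the joint law.}
A rotation of the rows $m+1,\ldots,m'$ does not change the joint law of $B=B(m,p)$ and $B'=B(m',p')$.
We may thus assume that $b_{m+1}^2=A'-A$ and $b_{m+2}=\cdots=b_{m'}=0$.
Put $\rho=A/A'$ and $h=1-\rho$.
Add first the row $m+1$, then the remaining rows, and then the columns.
By Lemma \ref{lem:steps}, $B_1=B(m+1,p)$ is given by (\ref{eq:row}), and
\begin{align}\label{eq:three}
B_2=B(m',p)=B_1\xi,\qquad1-B'=(1-B_2)\eta.
\end{align}
Here $B$, $(u_0,u_1)$, $\xi$, $\eta$ are independent and $\eta\sim{\rm Be}(\nu',p'-p)$.
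The variable $\xi$ is a product of independent ${\rm Be}(i,1)$ variables over $m<i<m'$, so $\xi\sim{\rm Be}(m+1,t-1)$.
If $t=1$ or $p'=p$, the corresponding step is absent.
Let $J$, $J_1$, $J_2$, $J'$ be the deviances of $B$, $B_1$, $B_2$, $B'$, each with its own parameters.
We write $R$ for any nonnegative variable such that $\pr(R>w\mid B)\le Ce^{-cw}$ for all $w>0$.
A sum of a bounded number of such variables is again of this type.

\emph{Step 2: the first row.}
Lemma \ref{lem:steps}(3) gives $J_1\le J+R$.
We show that
\begin{align}\label{eq:c0}
J_1\le(1-h/2)J+R\quad\text{on }\{J\le\nu/8\}.
\end{align}
On this event, $1-B\ge\nu/(2m)$ by (\ref{eq:J}).
Let
\begin{align*}
G=\left\{\frac{\nu}{2m}\le u_0^2\le\frac{4\nu}{m},\ u_1^2\le\frac{\nu}{256m}\right\}.
\end{align*}
By (\ref{eq:J}) and Lemma \ref{lem:beta}, $\pr(G^c)\le Ce^{-c\nu}$, and both $mu_1^2$ and $\nu1_{G^c}$ are of type $R$.
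Thus (\ref{eq:c0}) follows on $G^c$ from $J_1\le J+R\le\nu+R$.

On $G$, write $f=J_{p,\nu+1}$.
By (\ref{eq:row}), $B_1\le\bar B+\Delta$, where
\begin{align*}
\bar B=\rho B+h(1-u_0^2),\qquad\Delta=2\sqrt{h\rho B}\,u_0|u_1|\le\nu/(4m).
\end{align*}
Every $x\in[\bar B,\bar B+\Delta]$ satisfies $x\ge\rho B$ and $1-x\ge\nu/(4m)$.
By (\ref{eq:J}), the derivative of $\sqrt{f(x)}$ is at most $\sqrt{\nu/x}/(1-x)$.
Therefore $\sqrt{J_1}\le\sqrt{f(\bar B)}+16\sqrt{hm}\,|u_1|$.
Squaring and using the convexity of $f$, we obtain
\begin{align*}
J_1\le(1+h/2)\{\rho f(B)+hf(1-u_0^2)\}+Cmu_1^2.
\end{align*}
The variable $f(1-u_0^2)$ is of type $R$, since $1-u_0^2\sim{\rm Be}(p,\nu+1)$.
At fixed $B$, the derivative of $J_{p,v}(B)$ in $v$ is the positive part of $\log[v/\{(p+v)(1-B)\}]$, so $f(B)\le J+\log4$.
As $(1+h/2)\rho\le1-h/2$, this proves (\ref{eq:c0}).

\emph{Step 3: the other rows and the columns.}
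We show that
\begin{align}\label{eq:c12}
J_2\le r_1J_1+2J_{m+1,t-1}(\xi),\qquad J'\le r_2J_2+2J_{p'-p,\nu'}(1-\eta),
\end{align}
where
\begin{align*}
r_1=\frac1{1+q/2},\qquad q=\frac{(t-1)p}{(\nu+1)m'},\qquad r_2=\sqrt{\nu'/\nu''}.
\end{align*}
For a function $K$ on an interval $[0,s_0)$ with $K(0)=0$, let $\dot K$ be its derivative and $K^*(x)=\sup_s\{sx-K(s)\}$.
Suppose that $K=K_1+K_2$ and that
\begin{align}\label{eq:deriv}
\dot K_1(s/r)-\dot K_1(s)\le\dot K_2(s)-\dot K_2(s/2)
\end{align}
on the domain of $K$.
Integration gives $rK_1(s/r)+2K_2(s/2)\le K(s)$, and hence
\begin{align}\label{eq:fenchel}
K^*(x_1+x_2)\le rK_1^*(x_1)+2K_2^*(x_2).
\end{align}
For $0<i<l$, define $K^+_{i,l}$ on $[0,\infty)$ and $K^-_{i,l}$ on $[0,i)$ by $K^\pm_{i,l}(0)=0$ and
\begin{align*}
\dot K^+_{i,l}(s)=\log\frac{1+s/i}{1+s/l},\qquad\dot K^-_{i,l}(s)=\log\frac{1-s/l}{1-s/i}.
\end{align*}
Comparing derivatives shows that, for general $p$, $\nu$, and $m=p+\nu$,
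\begin{align}\label{eq:dual}
J_{p,\nu}(B)=(K^+_{p,m})^*\left(\log\frac{mB}{p}\right)=(K^-_{\nu,m})^*\left(\log\frac{\nu}{m(1-B)}\right).
\end{align}
When $y>0$, the suprema are attained at $s=y/(1-B)$ and $s=y/B$, respectively.

For the rows, use $K^+_{p,m'}=K^+_{p,m+1}+K^+_{m+1,m'}$ and $r=r_1$.
The second derivatives of both summands are decreasing, so (\ref{eq:deriv}) follows from
\begin{align*}
\frac{qs}{2}\,\frac{\nu+1}{(p+s)(m+1+s)}\le\frac s2\,\frac{t-1}{(m+1+s)(m'+s)},
\end{align*}
which holds because $p(m'+s)\le m'(p+s)$.

For the columns, use $K^-_{\nu',m'}=K^-_{\nu'',m'}+K^-_{\nu',\nu''}$ and $r=r_2$.
For $s<\nu'$, the left-hand side of (\ref{eq:deriv}) is at most
\begin{align*}
\log\frac{1-s/\nu''}{1-s/\sqrt{\nu'\nu''}}\le\frac12\log\frac{1-s/\nu''}{1-s/\nu'}=\frac12\dot K_2(s),
\end{align*}
since $(1-s/\nu')(1-s/\nu'')\le(1-s/\sqrt{\nu'\nu''})^2$.
The right-hand side is at least $\dot K_2(s)/2$, as $\dot K_2$ is convex and vanishes at zero.
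In both cases the arguments in (\ref{eq:dual}) add under (\ref{eq:three}), so (\ref{eq:fenchel}) gives (\ref{eq:c12}).

\emph{Step 4: proof of (1).}
Write $E=\{J\ge v\}$ and $E'=\{J'\ge v'\}$.
Put $r=r_1r_2(1-h/2)$ if $\nu\ge48L$, and $r=r_1r_2$ otherwise.
Steps 2 and 3 give $J'\le rJ+R$, except when $J>\nu/8\ge6L$.
In that case $J\ge2v$, and $J'\le J+R\le2(J-v)+R$.
Thus $J'\le rv+2(J-v)+R$ on $E$, and (\ref{eq:quant}) yields
\begin{align}\label{eq:cond}
\pr(E'\mid E)\le C\exp\{-c(v'-v)-c(1-r)v\}.
\end{align}

We check that $(1-r)L\ge cW-C$.
If $\nu\ge48L$, the second term of $D$ is at most $tp/(\nu m')\le2q+1/L$.
The first and third terms are controlled by $h$ and $1-r_2$, and so $1-r\ge c\min(1,D)-C/L$.
If $\nu<48L\le96\log m$, then $p\ge m/2$ and $q\ge c\min(t-1,m)/L$, so $(1-r)L\ge c\min(t-1,L)$.

It remains to compare $v'$ with $v$ through (\ref{eq:quant}).
Since $p'\ge p$,
\begin{align*}
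\frac{\psi'}{\psi}\le\max\left\{1,\frac{\min(v',\nu')}{\min(v,\nu)}\right\}\le\frac{3L'}{L}\min\left(L,\frac{\nu''}{\nu}\right)\le C\frac{L'}{L}(1+W).
\end{align*}
The last inequality uses $\nu''/\nu\le\min(1+t,Ce^D)$, which follows from (\ref{eq:D}).
Hence $v'-v\ge L'-L-2\log(1+W)-C$, and (\ref{eq:cond}) gives (1).

\emph{Step 5: proof of (2).}
Let $\tilde B$ be an independent copy of $B$, and construct $\tilde B_1$, $\tilde B_2$, $\tilde B'$ from it with the same $u_0,u_1,\xi,\eta$.
Then $\tilde B'$ has the law of $B'$ and is independent of $B$.
By (\ref{eq:row}), $\sqrt{B_1}$ is a seminorm of $(\sqrt h,\sqrt{\rho B})$ dominated by the Euclidean norm.
Therefore
\begin{align*}
|B_2^{1/2}-\tilde B_2^{1/2}|\le\sqrt{\rho\xi}\,|B^{1/2}-\tilde B^{1/2}|.
\end{align*}
By Lemma \ref{lem:beta}, outside an event of probability $Ce^{-3L'}$, each of $B,\tilde B,\xi,B_2,\tilde B_2,B'$ satisfies $|y|\le CL'\sigma$ with its own parameters.
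Also, (\ref{eq:D}) gives $\sqrt{\nu\nu'}/\nu''\le C(L')^{-4}$, and in particular $\nu''\ge c(L')^4$.
Outside the exceptional event we thus have
\begin{align*}
|B^{1/2}-\tilde B^{1/2}|\le\frac{CL'\sqrt\nu}{m},\quad
\rho\xi\le CL'\left(\frac{m}{m'}\right)^2,\quad
B_2,\tilde B_2\le\frac{CL'p}{m'},\quad
1-B_2,1-\tilde B_2\ge\frac{\nu''}{2m'}.
\end{align*}
It follows that
\begin{align*}
\left|\log\frac{1-B'}{1-\tilde B'}\right|=\left|\log\frac{1-B_2}{1-\tilde B_2}\right|\le\frac{C(L')^2}{\nu''}\sqrt{\frac{\nu p}{m'}}.
\end{align*}
By (\ref{eq:dual}), $J'$ is convex in $-\log(1-B')$, and its slope at $B'$ is $y'_+/B'\le CL'\sqrt{\nu'm'/p'}$.
The deviance $\tilde J'$ of $\tilde B'$ therefore satisfies
\begin{align*}
J'-\tilde J'\le C(L')^3\sqrt{\nu\nu'}/\nu''\le C/L'.
\end{align*}
Consequently, $\pr(E\cap E')\le\alpha\,\pr(\tilde J'\ge v'-C/L')+Ce^{-3L'}$.
The density bound of Lemma \ref{lem:beta} and $\alpha\alpha'\ge e^{-2L'}$ give (2).
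\end{proof}

Suppose now that the series diverges.
Define
\begin{align*}
\delta_m=\log\frac{A_m}{A_{m-1}}+\frac{p_m}{m\nu_m},\qquad\mu_m=\min(1,L_m\delta_m).
\end{align*}
We claim that $\sum\mu_m\alpha_m=\infty$.
This is clear if $\sum\alpha_m\min\{1,L_mp_m/(m\nu_m)\}=\infty$.
Otherwise, the identity $1/\nu_m=1/m+p_m/(m\nu_m)$ forces $\sum\alpha_mL_m/m=\infty$.
Since $\log A_m=\log m+O(1)$, summation by parts gives $\sum\alpha_mL_m\log(A_m/A_{m-1})=\infty$.
The terms with $L_m>2\log\log m$ have a finite sum, because $\alpha_mL_m\le2(\log m)^{-2}\log\log m$ for them.
For the other terms, $L_m\log(A_m/A_{m-1})$ is bounded by (\ref{eq:A}), and so it is at most $C\mu_m$.
The claim follows.

Next, for every $m$ and $x>0$,
\begin{align}\label{eq:count}
\sum_{m'>m:\,D\le x}\delta_{m'}\le Cxe^{2x}.
\end{align}
To see this, let $N$ be the largest $m'$ in the sum.
The logarithmic terms add up to at most $\log(A_N/A_m)\le x$.
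When $D\le x$,
\begin{align*}
\frac{p'}{m'\nu'}=\frac{\nu''}{\nu'}\,\frac{p+\nu''-\nu'}{m'\nu''}\le e^x\left(\frac1{\nu+t}-\frac1{m+t}+\frac{x}{m+t}\right).
\end{align*}
Summed over $1\le t\le N-m$, the first two terms in parentheses give at most the second term of $D$ at $m'=N$, hence at most $x$.
The third gives at most $x\log(N/m)\le x(x+C)$.
This proves (\ref{eq:count}).

Call a pair near if $D<8\log L'$.
We have $\mu_{m'}\le(L'/L)\min(1,L\delta_{m'})$ and $e^{-cW}\le e^{-ct}+e^{-cLD}1_{\{D\le1\}}+e^{-cL}$.
Group the pairs by the integer part of $LD$ for the second term, and by that of $L'-L$ for the third.
Then (\ref{eq:count}) gives, uniformly in $m$,
\begin{align*}
\sum_{m'\text{ near}}\mu_{m'}e^{-c(L'-L)-cW}\le C\sum_{t\ge1}e^{-ct}+C\sum_{i\ge0}(i+1)e^{-ci}+Ce^{-cL}\sum_{i\ge0}(L+i+1)^{18}e^{-ci}\le C.
\end{align*}
Let $S_N=\sum_{m=m_0}^N\mu_m1_{E_m}$, so that $\ex S_N\to\infty$.
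Applying Lemma \ref{lem:pair}(1) to near pairs and (2) to the others, we obtain
\begin{align*}
\ex S_N^2\le(1+C/L_{m_0})(\ex S_N)^2+C\,\ex S_N.
\end{align*}
By the Cauchy--Schwarz inequality, $\pr(\bigcup_{m\ge m_0}E_m)\ge(1+C/L_{m_0})^{-1}$.
Letting $m_0\to\infty$ completes the proof of Theorem \ref{thm:test}.\qed

\subsection{Proofs of Lemma \ref{lem:under} and Theorem \ref{thm:ic}}\label{app:ic}

After standardization, $n\hat\Sigma_{j_+}\sim W_p(n-k_{j_+},I_p)$ and $n\hat\Sigma_j=n\hat\Sigma_{j_+}+H^\top H$.
Here $H=G+M$ is $d\times p$ and independent of $\hat\Sigma_{j_+}$, $G$ is standard normal, and $M^\top M=\Omega_j$.
Conditioning on $H$ and applying (\ref{eq:wishart}), to $H$ if $d\le p$ and to $H^\top$ otherwise, we obtain
\begin{align}\label{eq:duality}
\frac{|\hat\Sigma_j|}{|\hat\Sigma_{j_+}|}\overset{\rm law}{=}\frac{|S+HH^\top|}{|S|},\qquad S\sim W_d(n-k_j-p,I_d)\text{ independent of }H.
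\end{align}
Outside an event of probability $O(n^{-2})$, chi-square tail bounds give
\begin{align*}
S=(n-p)\{I_d+o(1)\},\qquad S+GG^\top=n\{I_d+o(1)\},\qquad|v^\top GM^\top v|\le C\sqrt{\log n}\,\|v\|\,\|M^\top v\|
\end{align*}
for all $v\in\R^d$.
The last bound holds because $M$ has rank at most $d$.
Thus $S+HH^\top$ lies between $\{1\pm o(1)\}(nI_d+MM^\top)$ in the positive semidefinite order.
The Borel--Cantelli lemma, which needs only the marginal laws, proves Lemma \ref{lem:under}.

We turn to Theorem \ref{thm:ic}.
If all the series converge, Theorem \ref{thm:test} shows that eventually $\IC(j+a)>\IC(j)$ for all $j\supset j_*$ and $a\notin j$.
Adding variables one at a time gives $\IC(j)>\IC(j_*)$ for $j\supsetneq j_*$.
If the series for $(j,a)$ diverges, take $j_*=j$; then almost surely $\IC(j+a)<\IC(j)$ infinitely often.
This proves (1).

For $j\not\supset j_*$, Lemma \ref{lem:under} gives, almost surely,
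\begin{align}\label{eq:gap}
\frac{\IC(j)-\IC(j_+)}{n}=\log|I_p+\Omega_j/n|-\sum\left\{\frac{\pi_n}{n}+\log(1-c_n)\right\}+o(1),
\end{align}
where the sum is over the $d$ steps of a chain from $j$ to $j_+$.
Since $|I_p+\Omega_j/n|\ge1+\tr\Omega_j/n$, (\ref{eq:auto}) and (\ref{eq:excess}) make this eventually positive.
With (1), this proves sufficiency in (2).
The convergence of the series is necessary by the proof of (1).
If (\ref{eq:excess}) fails for $(j,a)$, take $\Sigma=I$ and $j_*=j+a$, with nonzero coefficients for the first response only.
When the coefficient of the variable $a$ is small enough, (\ref{eq:gap}) is negative infinitely often.\qed

\subsection{Proof of Theorem \ref{thm:hq}}

Write $\ell=\log\log n$ and $\lambda=\lambda_n$, so that $(1-c_n)p\phi(\lambda/p)=2\ell$.
Since $\phi(x)\asymp x^2/(1+x)$ for $x\ge0$,
\begin{align}\label{eq:lamorder}
\lambda\asymp\ell+\sqrt{p\ell},\qquad\sqrt p=o(\lambda),\qquad\lambda=o(n).
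\end{align}
With $m=n-k_j$ and $\nu=m-p$, a penalty increment $\pi_n$ corresponds to the threshold $y=m(1-e^{-\pi_n/n})-p$.
For $\HQ_\gamma$ this gives $y\sim(1-c_n)\gamma\lambda$, and the deviance at the threshold satisfies
\begin{align*}
J\sim(1-c_n)p\phi(\gamma\lambda/p).
\end{align*}
It suffices to verify this along subsequences on which $c_n$ converges.
If $c_n\to0$, the term $\nu\phi(-y/\nu)\sim y^2/(2\nu)$ is negligible compared with $p\phi(y/p)$.
Otherwise $\lambda=o(p)$, and both sides are equivalent to $(1-c_n)\gamma^2\lambda^2/(2p)$.

By the convexity of $\phi$ and Lemma \ref{lem:beta}, $\log\{1/\alpha_n(j,a)\}$ is at least $\{\gamma-o(1)\}\ell$ if $\gamma>1$, and at most $\{\gamma+o(1)\}\ell$ if $\gamma<1$.
As $\log\tau_n\sim\ell$, (\ref{eq:lil}) shows that $U_n\le\alpha_n(j,a)$ occurs finitely often in the first case and infinitely often in the second.
Condition (\ref{eq:excess}) holds by (\ref{eq:lamorder}), so (1) follows as in Appendix \ref{app:ic}.

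For (2), the levels tend to zero and are free of the parameter.
It is therefore enough to show that $\pr\{\HQ_\gamma(j)>\HQ_\gamma(j_+)\}\to1$ uniformly, for $j\not\supset j_*$.
The ratio (\ref{eq:duality}) is stochastically nondecreasing in each eigenvalue of $\Omega_j$ \citep{dam64}, so we may assume that $\tr\Omega_j=ds\lambda$.
Then $S+GG^\top=n\{I_d+o_p(1)\}$ and $HH^\top-GG^\top=MM^\top+O_p(\sqrt\lambda)$, uniformly in $M$.
Hence
\begin{align*}
n\log\frac{|S+HH^\top|}{|S+GG^\top|}=ds\lambda+o_p(\lambda).
\end{align*}
The central statistic $|S|/|S+GG^\top|$ is a product of $d$ beta variables, and Lemma \ref{lem:beta} gives
\begin{align*}
n\log\frac{|S+GG^\top|}{|S|}=-dn\log(1-c_n)+O_p(\sqrt p).
\end{align*}
Thus $\HQ_\gamma(j)-\HQ_\gamma(j_+)=d(s-\gamma)\lambda+o_p(\lambda)$, which proves (2).\qed

\subsection{Proof of Theorem \ref{thm:opt}}

We use a change of measure on disjoint events, in the manner of \citet{farrell64}.
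The unknown covariance enters through its triangular factor, as in \citet{gks63}.
Because strong consistency is not uniform in $\Sigma$, we need one proper prior on $\Sigma$ that serves at all stages.

Fix $s<s'<s''<1$ and keep the notation $\ell$, $\lambda$.
Let $j=\omega\setminus\{k\}$, and let $\Theta^0$ have the entries $\Theta^0_{a1}=1$ for $a\in j$ and zeros elsewhere.
At stage $n$, let $b\in\R^n$ be the residual of the $k$th column of $X$ on the other columns, and put $A=\|b\|^2\asymp n$.
Since $b=Xv$ with $v$ bounded, the first $n^-$ coordinates of $b$ have squared norm at most $Cn^-$, for $n_0\le n^-\le n$.

We shall choose a random upper triangular array $T$ with unit diagonal, not depending on $n$, and a random vector $\delta\in\R^{p(n)}$.
With $Z$ standard normal and $Z,T,\delta$ independent, consider the laws
\begin{align*}
\pr_0:\ Y-X\Theta^0=ZT,\qquad\mathbb Q_n:\ Y-X\Theta^0=(Z+b\delta^\top)T.
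\end{align*}
Both are mixtures of our models, with $\Sigma=T^\top T$.
The first is defined for all stages simultaneously and has true model $j$.
Under the second, $\tr\Omega_j=A\|\delta\|^2$.
Along $n=n_i=i!$, we shall ensure the following properties.
\begin{enumerate}
\item[(a)] $A\|\delta\|^2=s'\lambda\{1+o_p(1)\}$.
\item[(b)] $\mathbb Q_n\{\log(d\mathbb Q_n/d\pr_0)\le s''\ell\}\to1$, where the likelihood ratio is that of the data at stage $n$.
\item[(c)] On the data at stage $n_{i-1}$, the Kullback--Leibler divergence of $\mathbb Q_n$ from $\pr_0$ tends to zero.
\end{enumerate}

If $p$ is bounded, take $T=I$ and $\delta=((s'\lambda/A)^{1/2},0,\ldots,0)^\top$.
The log-likelihood ratio is $s'\lambda/2+O_p(\sqrt\lambda)$ with $\lambda\sim2\ell$, and the divergence in (c) is $O(\lambda/i)$.
Since $\ell\sim\log i$, all three properties hold.

Now let $p\to\infty$.
For $l\ge2$, let the entries above the diagonal in the $l$th column of $T^{-1}$ be independent $N(0,M_l)$ variables, independently over $l$.
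Write $T_l$ for the leading $l\times l$ block and $s_{\min}$ for the smallest singular value.
Choose $M_l$ recursively so large that $\pr\{M_ls_{\min}^2(T_{l-1})<1\}\le2^{-l}$.
Then
\begin{align}\label{eq:diffuse}
\inf_{l\ge2}M_ls_{\min}^2(T_{l-1})>0\quad\text{almost surely}.
\end{align}
Let the $\delta_l\sim N(0,\gamma_l)$ be independent, where
\begin{align*}
\gamma_l=\frac{s'\lambda}{AH(n-l)^2},\qquad H=\sum_{l=1}^p(n-l)^{-2}\sim\frac{p}{n(n-p)}.
\end{align*}
All $\gamma_l$ are of order $\lambda/(np)$, so (a) holds.

Let $W_l$ consist of the first $l$ columns of $Y-X\Theta^0$, and put $\Psi_l=I_n+M_lW_{l-1}W_{l-1}^\top$, with $\Psi_1=I_n$.
Given $W_{l-1}$, the $l$th column is $N(0,\Psi_l)$ under $\pr_0$ and $N(0,\Psi_l+\gamma_lbb^\top)$ under $\mathbb Q_n$.
With $q_l=\gamma_lb^\top\Psi_l^{-1}b$, it follows that
\begin{align}\label{eq:llr}
2\log\frac{d\mathbb Q_n}{d\pr_0}=\sum_{l=1}^p\phi(q_l)+\sum_{l=1}^pq_l(\zeta_l^2-1),
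\end{align}
where under $\mathbb Q_n$ each $\zeta_l$ is standard normal given $W_{l-1}$.
Since $q_l\le\gamma_lA\le C\lambda/p$, the second sum has mean zero and variance at most $C\lambda^2/p=o(\ell^2)$, by (\ref{eq:lamorder}).
The same calculation at stage $n_{i-1}$ has $q_l\le C\lambda/(pi)$.
The divergence in (c) is thus at most $C\lambda^2/(pi^2)\to0$.

To bound the first sum in (\ref{eq:llr}), let $\Pi_l$ be the projection onto the orthogonal complement of the columns of $W_{l-1}$.
For $l\ge2$,
\begin{align*}
\frac{b^\top\Psi_l^{-1}b}{A}\le\frac{\|\Pi_lb\|^2}{A}+\frac{1}{M_ls_{\min}^2(T_{l-1})\,s_{\min}^2(Z+b\delta^\top)}.
\end{align*}
Given $\delta$ and $T$, the first term is distributed as $\chi^2_{n-l+1}/(\chi^2_{n-l+1}+\chi^2_{l-1})$, where the last variable is noncentral.
By chi-square tail bounds and a union bound, it is at most $\{1+o_p(1)\}(n-l)/n$ uniformly in $l\le p$.
For the second term, projecting out $b$ shows that $s_{\min}(Z+b\delta^\top)$ is at least the smallest singular value of an $(n-1)\times p$ standard normal matrix.
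The latter exceeds $\sqrt{n-1}-\sqrt p-x$ with probability at least $1-e^{-x^2/2}$ \citep[Theorem II.13]{ds01}.
By (\ref{eq:diffuse}), the second term is therefore $O_p(1/n)$ uniformly in $l$.

Hence $q_l\le\{1+o_p(1)\}\bar q_l$ uniformly in $1\le l\le p$, where $\bar q_l=s'\lambda/\{nH(n-l)\}$.
Moreover,
\begin{align*}
\sum_{l=1}^p\phi(\bar q_l)\sim(1-c_n)p\phi(s'\lambda/p)\le2s'\ell.
\end{align*}
Indeed, along a subsequence with $c_n\to0$, we have $\bar q_l\sim s'\lambda/p$ uniformly.
Along one with a positive limit, $\max_l\bar q_l\to0$ and the sum is equivalent to $(s'\lambda)^2/(2n^2H)\sim(1-c_n)(s'\lambda)^2/(2p)$.
Since $\phi(\theta x)\le\theta^2\phi(x)$ for $\theta\ge1$ and $x\ge0$, property (b) follows.

Suppose now that $\inf_{\mathcal P_n(s)}\pr(\hat j_n=j_*)\ge3\epsilon>0$ for all large $n$.
Under $\mathbb Q_n$, we have $\Sigma_{11}=1$, and the coefficients of the first response on the variables in $j$ are $1+o_p(1)$.
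With probability tending to one, every model that omits one of these variables therefore has a noncentrality matrix with trace at least $cn$.
Together with (a), this shows that the parameter lies in $\mathcal P_n(s)$ and has $j_*=\omega$, with probability tending to one.
Thus $\mathbb Q_n(k\in\hat j_n)\ge3\epsilon-o(1)$.

By strong consistency and Fubini's theorem, there is $i_0$ such that $\pr_0(k\in\hat j_{n_i}\text{ for some }i\ge i_0)\le\epsilon$.
The events
\begin{align*}
F_i=\{k\in\hat j_{n_i},\ \ k\notin\hat j_{n_l}\text{ for }i_0\le l<i\}
\end{align*}
are disjoint.
By (c) and Pinsker's inequality, $\mathbb Q_{n_i}(F_i)\ge2\epsilon-o(1)$.
By (b), for all large $i$,
\begin{align*}
\pr_0(F_i)\ge\epsilon(\log n_i)^{-s''}\ge\epsilon(i\log i)^{-s''}.
\end{align*}
The sum of these probabilities diverges, which is a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:aic}}

Put $\nu=n-k_j-p$.
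The penalty increments of the AIC and of ${\rm MPIC}_{\rm Approx}$ are, respectively,
\begin{align*}
\pi_n=2p,\qquad\pi_n=\frac{np(2n-p-1)}{(\nu-1)(\nu-2)}+2\varepsilon\ell.
\end{align*}
In both cases the sum in (\ref{eq:gap}) is bounded, and it tends to zero if $p$ is bounded.
By (\ref{eq:signal}), the first term of (\ref{eq:gap}) is eventually at least $\log(1+cp)$.
Hence eventually $\IC(j)>\IC(j_+)$ for all $j\not\supset j_*$, and only the levels remain to be examined.

Let $y$ be the threshold corresponding to $\pi_n$.
For the AIC, $y=n(1-e^{-2c_n}-c_n)+O(c_n)\ge cp$, because $\limsup c_n<c_*$.
For ${\rm MPIC}_{\rm Approx}$, $\pi_n/n\ge2p/\nu$, which gives $y\ge p\nu/(\nu+2p)\ge cp$.
By (\ref{eq:J}) and Lemma \ref{lem:beta}, the levels are $O(n^{-2})$ whenever $p\ge C_0\log n$, for a large constant $C_0$.

For $p<C_0\log n$, set $x=0$ for the AIC and $x=\varepsilon\ell$ for ${\rm MPIC}_{\rm Approx}$.
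Then $y=p+2x+O(n^{-1}\log^2n)$, and the deviance at the threshold is $I(p,x)+o(1)$, where
\begin{align*}
I(p,x)=p+2x-p\log(2+2x/p)=\max_{0\le\theta<1}\left[2\theta x+p\{2\theta+\log(1-\theta)\}\right].
\end{align*}

For the AIC, $I=p(1-\log2)$.
By Lemma \ref{lem:beta}, the levels are regular with $\bar\alpha_n=p^{-1/2}(2/e)^{p/2}$.
This includes the values of $p$ for which the deviance is below one, since the level is then of order one.
As $\log(1/\bar\alpha_n)\asymp p$, part (1) follows from (\ref{eq:series0}).

For ${\rm MPIC}_{\rm Approx}$, the choice $\theta=c_*$ gives $I\ge2c_*x$ for every $p$.
The levels are therefore at most $C(\log n)^{-c_*\varepsilon}$, and this bound satisfies (\ref{eq:series0}) when $c_*\varepsilon>1$.
The maximum is attained at $\theta=c_*$ when $p=2(1-c_*)x/(2c_*-1)$.
Along (\ref{eq:worst}) we thus have $I=2c_*x+O(1)$, and Lemma \ref{lem:beta} gives
\begin{align*}
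\alpha_n(j,a)\asymp(\log n)^{-c_*\varepsilon}(\log\log n)^{-1/2}.
\end{align*}
This sequence is regular, and the series in (\ref{eq:series0}) diverges when $c_*\varepsilon\le1$.\qed

\end{document}
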